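# LOWER AND UPPER BOUNDS FOR THE PROXIMAL POINT ALGORITHM AT THE BEST RIGHT SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear and superlinear rates of Burke and Qian for the variable metric proximal point algorithm, applied to $y\in T(z)$, require $T^{-1}$ to be Lipschitz continuous at $y$. In finite dimensions this holds for almost every $y$ in the interior of the range of $T$. We ask what rate a good choice of $y$ can secure in Hilbert space, when resolvents are evaluated exactly and the proximal parameters are at least one. We construct a monotone nonexpansive homeomorphism of $\ell^2$ with the following property. For *every* $y$, and from a dense set of starting points, the proximal point algorithm with bounded parameters has error at least of order $k^{-1/\sqrt8}/\log k$ for infinitely many $k$. If the starting point may depend on $k$, the bound holds for all metrics that satisfy the Burke–Qian hypothesis (H2). Conversely, every maximal monotone operator has a dense set of right sides in the interior of its range at which the proximal point algorithm has error $O(k^{-\mu})$ for all $\mu<(\sqrt5-1)/4$. The optimal exponent therefore lies between $0.309$ and $0.354$; we do not determine it. When the right side may depend on the number of iterations, the optimal exponent is exactly $1/2$.

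**Key words.** maximal monotone operator, proximal point methods, variable metric, lower bounds, convergence rates

**AMS subject classifications.** Primary, 47H05; Secondary, 47J25, 65K15, 90C25

## 1. Introduction.

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and consider the inclusion

$$y\in T(z).\tag{1}$$

When (1) is solvable, the proximal point algorithm (PPA) converges weakly to a solution [13], although it need not converge strongly [6]. Rates are obtained from hypotheses on $T^{-1}$ at the right side $y$. Rockafellar [13] proved linear convergence when the solution $\bar z$ is unique and $T^{-1}$ is Lipschitz continuous at $y$. Burke and Qian [3, Theorems 19 and 20] extended this result to a variable metric proximal point algorithm (VMPPA), and characterized superlinear convergence when $T^{-1}$ is differentiable at $y$. Their theory is notable for covering general monotone operators and infinite dimensions at the same time.

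If either kind of generality is given up, the Lipschitz hypothesis can be secured by an arbitrarily small change of $y$. In finite dimensions, Mignot's theorem [10] shows that $T^{-1}$ is differentiable almost everywhere in the interior of the range of $T$. If $T=\partial f$ is a surjective subdifferential on a Hilbert space, a theorem of Fabian [4], applied to the conjugate $f^*$, gives a dense set of points at which $T^{-1}$ is Lipschitz continuous (see also [1]). Wang [14] has recently shown that, in separable spaces, $f^*$ is even twice Gâteaux differentiable on a dense set. In both settings the PPA converges linearly for a dense set of right sides.

For a general operator on a Hilbert space, it is known that $T^{-1}$ is single-valued and norm continuous at a generic interior point of the range [12, Chapter 2]. This gives strong convergence without a rate. The known lower bounds, such as the example of Güler [6] and the tight residual bound of Gu and Yang [5], concern one prescribed right side. They do not exclude linear convergence after a perturbation. We know of no earlier polynomial bound, upper or lower, for the best right side of a surjective operator.

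In this paper we give both. Let $\mu^*$ be the supremum of the exponents $\mu$ with the following property: for every maximal monotone $T$, there is a dense set of $y$ in the interior of its range at which the PPA with unit parameters has error $O(k^{-\mu})$ from every starting point. We prove that

$$0.309\approx\frac{\sqrt5-1}{4}\ \le\ \mu^*\ \le\ \frac1{\sqrt8}\approx0.354 .\tag{2}$$

The operator that gives the second inequality is a nonexpansive homeomorphism, so (1) is well posed for every $y$. Yet no right side is better than (2) allows. For bounded parameters, and with the starting point depending on the number of iterations, the lower bound on the error extends to every choice of metrics admitted in the global convergence theorem of [3]. Thus the Lipschitz hypothesis of [3] cannot be removed by perturbing the right side, and those metrics cannot compensate for its absence.

Two comparisons help to place (2). The usual route to a sublinear rate is an error bound $\|z-\bar z\|\le C\|w-y\|^q$ for $w\in T(z)$ near $y$, which gives $O(k^{-q/(2-2q)})$; see Luque [8] and Li and Mordukhovich [7]. In our example no right side has an error bound with $q>1/3$. That route therefore cannot give an exponent above $1/4$, and (2) exceeds this value. On the other hand, we show that the optimal exponent is $1/2$ if $y$ may be chosen after the number of iterations is known. By (2), this exponent cannot in general be attained by one right side for all iteration counts.

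The example combines two sources of slow convergence. One is a slow rotation, which is also the worst case in [5]. The other is a nearby jump of $T^{-1}$. The device of placing a kink in a new orthogonal direction is familiar from Matoušek and Matoušková [9]. Here the two sources are tied together, so that moving away from the jump enlarges the rotating disc. The upper bound on the error uses successive quadratic penalties, in the manner of Borwein and Preiss [2]. Its additional step is to remove the later penalties from the resulting inequalities once the limit point has been found.

Section 2 recalls the algorithm and shows that it follows slow reference sequences. Section 3 constructs a monotone set with discs and jumps, and section 4 derives the lower bound from it. Section 5 studies quadratic inequalities on the graph of a monotone operator. These yield the rates of section 6.

We write $\mathbb B$ for the closed unit ball, $\operatorname{gph}T$ and $\operatorname{ran}T$ for the graph and range of $T$, and $t_+=\max\{t,0\}$. A set of pairs is monotone if $\langle z-z',w-w'\rangle\ge0$ for any two of its elements $(z,w)$ and $(z',w')$. The letter $C$ denotes a constant whose value may change from line to line.

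## 2. The algorithm and slow reference sequences.

By Minty's theorem [11], $(I+cT)^{-1}$ is single-valued, monotone, and nonexpansive on $\mathcal H$ for every $c>0$. Given $y$ and parameters $c_k\ge1$, put

$$P_k(z)=(I+c_kT)^{-1}(z+c_ky),\qquad D_k=P_k-I .$$

The VMPPA of [3], with exact resolvents, is the iteration

$$z^{k+1}=z^k+H_kD_k(z^k),$$

where the $H_k$ are continuous linear transformations. The PPA is the case $H_k=I$. Exact resolvents and $c_k\ge1$ are assumed throughout. When (1) has a unique solution $\bar z$, the hypothesis used in [3] to obtain global convergence reads

$$\|(H_k-I)D_k(z^k)\|\le\frac{\|D_k(z^k)\|^2}{2\|z^k-\bar z\|+3\|D_k(z^k)\|}.\tag{H2}$$

We impose nothing else on $H_k$. In particular, it may be chosen with full knowledge of $T$ and $\bar z$.

**Proposition 1** (see [13, Proposition 1]). *Let $z,z'\in\mathcal H$.*

(a) $\|P_k(z)-P_k(z')\|^2+\|D_k(z)-D_k(z')\|^2\le\|z-z'\|^2$.

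(b) *If $w\in T(z')$, then* $\|P_k(z)-z'\|\le\|z-z'-c_k(w-y)\|$.

Part (b) follows from part (a), since $z'=P_k(z'+c_k(w-y))$.

**Lemma 2.** *Let $T^{-1}(y)=\{\bar z\}$, $\rho>0$, and $N\ge1$. Suppose that the points $\hat z^0,\dots,\hat z^N$ are at distance at least $3\rho$ from $\bar z$, and that*

$$\|D_k(\hat z^k)\|\le\frac{\rho}{\sqrt N},\qquad \|P_k(\hat z^k)-\hat z^{k+1}\|\le\frac{\rho}{2N}\qquad(0\le k<N).\tag{3}$$

*If the VMPPA starts at $z^0=\hat z^0$ and satisfies* (H2), *then $\|z^k-\bar z\|\ge2\rho$ for all $k\le N$.*

*Proof.* We show by induction that $\Delta_k:=\|z^k-\hat z^k\|\le k\rho/N$. Suppose that this holds for some $k<N$. Then $\Delta_k\le\rho$ and $\|z^k-\bar z\|\ge2\rho$. Put $\epsilon=\|D_k(z^k)-D_k(\hat z^k)\|$. By (H2) and (3),

$$\|z^{k+1}-P_k(z^k)\|\le\frac{(\rho/\sqrt N+\epsilon)^2}{4\rho}\le\frac{\rho}{2N}+\frac{\epsilon^2}{2\rho}.$$

By Proposition 1(a),

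$$\|P_k(z^k)-P_k(\hat z^k)\|\le\sqrt{\Delta_k^2-\epsilon^2}\le\Delta_k-\frac{\epsilon^2}{2\rho}.$$

Adding these two bounds and the second bound in (3) gives $\Delta_{k+1}\le\Delta_k+\rho/N$. ∎

## 3. A monotone set with discs and jumps.

Let $\mathcal K$ be the space of square summable complex sequences $\xi=(\xi_1,\xi_2,\dots)$, with the real inner product $\operatorname{Re}\sum_n\xi_n\overline{\xi'_n}$ and coordinate vectors $e_n$. Let $\mathcal K_0$ be the subspace of finitely supported sequences. The vector $\xi_{\ge n}$ is obtained from $\xi$ by setting the coordinates before the $n$th to zero, and $\xi_{>n}$ and $\xi_{<n}$ are defined similarly.

For $\xi\in\mathcal K_0$ and even $m$, put

$$q_m(\xi)=1-\tfrac12|\xi_m-1|^2-\|\xi_{>m}\|^2=\tfrac12|\xi_m+1|^2-\|\xi_{\ge m}\|^2,\qquad \theta(\xi)=\max_{m\text{ even}}q_m(\xi).$$

Since $q_m(\xi)=\frac12$ for all large $m$, the maximum is attained and $\frac12\le\theta(\xi)\le1$. An even index that attains it is called *active*. With $\kappa=1/200$, define

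$$F_n=\|\xi_{\ge n}\|^2+\theta(\xi),\qquad \nu_n=\kappa\,(F_n-10)_+ .$$

Both sequences are nonincreasing. For an active index $m$, let

$$p=\tfrac12\nabla q_m(\xi)=\tfrac12(1-\xi_m)e_m-\xi_{>m}.$$

The inequality $q_m(\xi)\ge\frac12$ gives $\|\xi_{\ge m}-e_m\|\le1$. Hence

$$\|p\|\le1,\qquad\|\xi_{\ge m}\|\le2,\qquad F_n\le5\ \text{ and }\ \nu_n=0\quad\text{for }n\ge m.\tag{4}$$

Let $G$ be the set of all pairs $(z,w)$ of the form

$$z=(1+i)\xi+p,\qquad w=\xi+(1+i)\nu\xi,\tag{5}$$

where $\xi\in\mathcal K_0$, $m$ is active, and $\nu\xi=(\nu_n\xi_n)_n$. The weights $\nu_n$ make $w$ grow like the cube of $z$. The terms $\theta$ and $p$ leave the distant coordinates undamped.

**Proposition 3.**

(a) *The set $G$ is monotone.*

(b) *Every $w\in\mathcal K_0$ occurs in a pair of $G$, and every $(z,w)\in G$ satisfies $\|z\|\le1+11\|w\|^{1/3}$.*

(c) *For every $(z,w)\in G$ there are $s\in[0,\frac12]$, a coordinate vector $e$, and $(\tilde z,\tilde w)\in G$ such that*

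$$(z+ihe,\ w+he)\in G\quad\text{for all }h\in\mathbb C\text{ with }|h|^2\le s,\tag{6}$$

$$\|\tilde w-w\|\le s,\qquad\|\tilde z-z\|\ge\tfrac12.\tag{7}$$

*Proof.* (a) Take two pairs, arising from $(\xi,m)$ and $(\xi',m')$ with $m\ge m'$. Primes denote quantities that belong to the second pair. Put

$$\delta=\xi-\xi',\qquad\Gamma=\langle\delta+p-p',\delta\rangle.$$

By (4), both $\nu$ and $\nu'$ vanish on the support of $p$, and $\nu'$ vanishes on the support of $p'$. Therefore

$$\langle z-z',w-w'\rangle=\Gamma+2\langle\delta,\nu\xi-\nu'\xi'\rangle-\langle p',(1+i)\nu\xi\rangle.\tag{8}$$

We first show that $\Gamma$ controls the differences $F_n-F_n'$. The function

$$f_m(\xi):=\|\xi\|^2+q_m(\xi)=\|\xi_{<m}\|^2+\tfrac12|\xi_m+1|^2$$

is a convex quadratic with gradient $2(\xi+p)$ at $\xi$. With $a=(\|\delta_{<m}\|^2+\frac12|\delta_m|^2)^{1/2}$, we have

$$f_m(\xi')=f_m(\xi)-2\langle\xi+p,\delta\rangle+a^2,\qquad f_{m'}(\xi)\ge f_{m'}(\xi')+2\langle\xi'+p',\delta\rangle .$$

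Add these relations and use $f_m(\xi)\ge f_{m'}(\xi)$. This gives

$$2\Gamma\ge a^2+\epsilon,\qquad\text{where }\ \epsilon:=\theta(\xi')-q_m(\xi')\ge0.$$

For $n\le m$,

$$F_n=\sum_{n\le l<m}|\xi_l|^2+\tfrac12|\xi_m+1|^2,\qquad F'_n=\sum_{n\le l<m}|\xi'_l|^2+\tfrac12|\xi'_m+1|^2+\epsilon .$$

The triangle inequality now yields

$$\Big(\sqrt{F_n}-\sqrt{F'_n}\Big)^2\le a^2+\epsilon\le2\Gamma\qquad(n\le m).\tag{9}$$

Next we estimate the second term in (8). Put

$$X_n=F_n-F'_n,\qquad Y_n=\min\{F_n,10\}-\min\{F'_n,10\}.$$

Then $\nu_n-\nu_n'=\kappa(X_n-Y_n)$ and $|\xi_n|^2-|\xi'_n|^2=X_n-X_{n+1}$, so

$$2\langle\delta,\nu\xi-\nu'\xi'\rangle=\sum_n(\nu_n+\nu'_n)|\delta_n|^2+\kappa\sum_{n<m}(X_n-Y_n)(X_n-X_{n+1}).$$

Since $F_m,F_m'\le5$, inequality (9) gives $X_m^2\le40\Gamma$. Hence

$$\sum_{n<m}X_n(X_n-X_{n+1})\ge\tfrac12\sum_{n<m}(X_n^2-X_{n+1}^2)\ge-20\Gamma.$$

Let $n_0\le m$ be the first index with $\min\{F_{n_0},F'_{n_0}\}\le10$. For $n<n_0$ we have $Y_n=0$. For $n_0\le n<m$ we have $|Y_n|\le10$ and, by (9), $|Y_n|\le2\sqrt{10}\sqrt{2\Gamma}$. One of $\xi_{\ge n_0}$ and $\xi'_{\ge n_0}$ has norm at most $\sqrt{10}$, so

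$$\sum_{n_0\le n<m}|X_n-X_{n+1}|\le2\sqrt{10}\,a+a^2 .$$

It follows that

$$\sum_{n<m}|Y_n|\,|X_n-X_{n+1}|\le40a\sqrt{2\Gamma}+10a^2\le100\Gamma.$$

Thus

$$2\langle\delta,\nu\xi-\nu'\xi'\rangle\ge\sum_n\nu_n|\delta_n|^2-120\kappa\Gamma.\tag{10}$$

For the last term in (8), relations (4) and (9) give $F_{m'}\le(\sqrt5+\sqrt{2\Gamma})^2\le10+4\Gamma$. Therefore $\nu_{m'}\le4\kappa\Gamma$, and

$$\begin{aligned}|\langle p',(1+i)\nu\xi\rangle|&\le\sqrt2\sum_{n\ge m'}\nu_n|p'_n|\,(|\delta_n|+|\xi'_n|)\\&\le\sum_n\nu_n|\delta_n|^2+\nu_{m'}\Big(\tfrac12\|p'\|^2+\sqrt2\,\|p'\|\,\|\xi'_{\ge m'}\|\Big)\\&\le\sum_n\nu_n|\delta_n|^2+16\kappa\Gamma .\end{aligned}$$

Together with (8) and (10), this gives $\langle z-z',w-w'\rangle\ge(1-136\kappa)\Gamma\ge0$.

(b) For each $N$, the map $\xi\mapsto w$ sends the complex span of $e_1,\dots,e_N$ continuously into itself. It satisfies

$$\langle w,\xi\rangle=\sum_n(1+\nu_n)|\xi_n|^2\ge\|\xi\|^2.$$

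By Brouwer's theorem, a continuous coercive map of a finite dimensional space is onto. This proves the first assertion. Since $1+\nu_n\ge\kappa F_n$, we also have

$$\|w\|\,\|\xi\|\ge\kappa\sum_n\|\xi_{\ge n}\|^2|\xi_n|^2\ge\tfrac\kappa2\|\xi\|^4.$$

Hence $\|z\|\le1+\sqrt2\,(400\|w\|)^{1/3}\le1+11\|w\|^{1/3}$.

(c) Let $(z,w)$ arise from $(\xi,m)$, and put $s=\theta(\xi)-\frac12$. Choose an odd index $l>m$ beyond the support of $\xi$, and let $e=e_l$.

Replace $\xi$ by $\xi+he_l$, where $|h|^2\le s$. Each $q_n$ with $n<l$ decreases by $|h|^2$, and each $q_n$ with $n>l$ still equals $\frac12$. Thus $m$ remains active, and $\theta$ decreases by $|h|^2$. Consequently $F_n$ is unchanged for $n\le l$, and by (4) the whole sequence $\nu$ is unchanged. The vector $p$ becomes $p-he_l$. Substitution in (5) gives (6).

Now replace $\xi$ by $\xi+te_{l+1}$ instead, where $t\ge0$ and $t+\frac12t^2=s$. Each $q_n$ with $n\le l$ decreases by $t^2$, while $q_{l+1}$ becomes

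$$\tfrac12+t-\tfrac12t^2=\theta(\xi)-t^2\ge\tfrac12 .$$

So both $m$ and $l+1$ are active, and $\nu$ is again unchanged. Let $(\tilde z,\tilde w)$ be the pair that belongs to the active index $l+1$. Then $\tilde w=w+te_{l+1}$ and $\operatorname{Re}\tilde z_{l+1}=\frac12(1+t)$, whereas $z_{l+1}=0$. This proves (7). ∎

## 4. A lower bound at every right side.

Suppose that $z$ is scaled by a small number $r$ and $w$ by $r^3$, as the growth bound in Proposition 3(b) permits. The jump (7) then produces an error of order $r$ that lasts for about $r^{-2}/s$ steps. The disc (6) produces an error of order $r\sqrt s$ that lasts for about $r^{-4}$ steps. The right side determines $s$, but no value of $s$ avoids both effects.

**Theorem 4.** *There is a monotone nonexpansive homeomorphism $T$ of a separable Hilbert space onto itself with the following property. For each $\bar c\ge1$ there is an $\eta>0$ such that the statements below hold for every $y$, with $\bar z=T^{-1}(y)$, and for all parameters $c_k\in[1,\bar c]$.*

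(a) *For infinitely many $N$ there is a point $z^0\in\bar z+\mathbb B$ such that every sequence generated from $z^0$ by the VMPPA under* (H2) *satisfies*

$$\min_{k\le N}\|z^k-\bar z\|\ge\frac{\eta\,N^{-1/\sqrt8}}{\log N}.\tag{11}$$

(b) *There is a dense set of starting points from each of which the PPA satisfies* (11) *for infinitely many $N$.*

(c) *If $1/\sqrt8$ is replaced by $1/2$ in* (11), *then* (a) *holds for all sufficiently large $N$.*

*Proof.* We begin with the operator. Let $\bar G\subset\mathcal K\times\mathcal K$ be a maximal monotone extension of $G$. Given $(z,w)\in\bar G$ with $z\ne0$, choose $(z^n,w^n)\in G$ with $w^n\to w+z/\|z\|$. Monotonicity gives $\langle z,w^n-w\rangle\le\langle z^n,w^n-w\rangle$. By Proposition 3(b),

$$\|z\|\le\limsup_n\|z^n\|\le12(1+\|w\|)^{1/3}.\tag{12}$$

For $j\ge1$ put

$$r=2^{-j},\qquad\alpha=r/j,\qquad\beta=r^3/j,\qquad\gamma=r^9/j,$$

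where the dependence on $j$ is suppressed. By Minty's theorem, each $v\in\mathcal K$ has a unique representation $v=\gamma z+\beta w$ with $(z,w)\in\bar G$. The map $M_j(v):=(\alpha-\gamma)z$ is continuous and monotone. Since $\|w\|\le\|v\|/\beta+\|z\|$, inequality (12) gives $\|z\|\le C(1+\|v\|/\beta)^{1/3}$. Hence

$$\|M_j(v)\|\le Cj^{-2/3}(1+\|v\|)^{1/3},\tag{13}$$

with an absolute constant $C$.

Let $\mathcal H$ be the Hilbert sum of countably many copies of $\mathcal K$. From now on, a subscript $j$ on a vector of $\mathcal H$ denotes its $j$th block. Since $\sum j^{-4/3}<\infty$, the bound (13) shows that $M(y):=(M_j(y_j))_j$ is a continuous monotone map of $\mathcal H$ into itself. It is therefore maximal monotone. Set

$$T=(I+M)^{-1}.$$

This is a monotone nonexpansive homeomorphism. It acts on the $j$th block by a map $T_j$ that satisfies

$$T_j(\alpha z+\beta w)=\gamma z+\beta w\qquad\text{for }(z,w)\in G.\tag{14}$$

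Now fix $y$, and let $j$ be large; in particular, let $\|y_j\|\le1$. Choose $(z,w)\in G$ with $\|\beta w-y_j\|\le r^8$. Take $s$, $e$, and $(\tilde z,\tilde w)$ from Proposition 3(c), and put

$$u=\alpha z+\beta w,\qquad\tilde u=\alpha\tilde z+\beta\tilde w.$$

By Proposition 3(b), both $\gamma\|z\|$ and $\gamma\|\tilde z\|$ are at most $C\gamma\beta^{-1/3}\le Cr^8$. Thus, for large $j$,

$$\|T_j(u)-y_j\|\le r^7,\qquad\|T_j(\tilde u)-y_j\|\le r^7+\beta s,\qquad\|\tilde u-u\|\ge\alpha/2.\tag{15}$$

The last inequality uses (7) and the monotonicity of $G$. From (6) and (14) we obtain

$$T_j(u+he)=T_j(u)+\lambda he\quad\text{for }|h|\le\alpha\sqrt s,\qquad\text{where }\lambda=\frac{\beta+i\gamma}{\beta+i\alpha}.\tag{16}$$

A direct computation gives $\operatorname{Re}\lambda=r^4$ and $|\lambda|\le r^2$.

Let $d\in[r,1]$ be a threshold, to be chosen below. We apply Lemma 2 to reference points that agree with $\bar z$ outside block $j$, and we specify only their $j$th blocks.

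*Case* 1: $s\le d$. Put

$$\rho=\alpha/12,\qquad N=\big\lfloor(48\bar c\,r^2d)^{-1}\big\rfloor.\tag{17}$$

By (15), one of $u$ and $\tilde u$ is at distance at least $3\rho$ from $\bar z_j$. Use it as a constant reference sequence. Its residual is at most $r^7+\beta d\le2\beta d$. Proposition 1(b) gives $\|D_k(\hat z^k)\|\le2\bar c\beta d\le\rho/(2N)$, which implies (3).

*Case* 2: $s>d$. Put

$$\rho=\alpha\sqrt d/12,\qquad N=\big\lfloor(24\bar c\,r^2)^{-2}\big\rfloor.\tag{18}$$

Since $\alpha\ge r^2$ and $d\ge r$, we have $\bar c\,r^7\le\rho/(2N)$. If $\|u-\bar z_j\|\ge3\rho$, use the constant sequence $u$ as in Case 1. Otherwise use the points $u+h_ke$, where

$$h_0=12\rho,\qquad h_{k+1}=\frac{h_k}{1+c_k\lambda}.$$

Because $1\le|1+c_k\lambda|^2\le1+3\bar c^2r^4$, we have $6\rho\le|h_k|\le12\rho$ for $k\le N$. Hence these points lie in the disc of (16), and their distance from $\bar z_j$ is at least $3\rho$. Proposition 1(b), (15), and (16) give

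$$\|P_k(\hat z^k)-\hat z^{k+1}\|\le\bar c\,r^7\le\frac\rho{2N},\qquad\|D_k(\hat z^k)\|\le12\bar c\,r^2\rho+\frac{\rho}{2N}\le\frac\rho{\sqrt N}.$$

So (3) holds again.

In both cases Lemma 2 gives $\min_{k\le N}\|z^k-\bar z\|\ge2\rho$. Denote the $j$th block of the starting point by $\hat u_j$. It does not depend on the sequences $\{c_k\}$ and $\{H_k\}$, and it satisfies $\|T_j(\hat u_j)-y_j\|\le r$. By (13),

$$\|\hat u_j-\bar z_j\|\le Cj^{-2/3}.\tag{19}$$

In particular, the starting point lies in $\bar z+\mathbb B$ when $j$ is large.

For part (a), take $d=r^{\sqrt8-2}$. Up to factors that depend only on $\bar c$, the pair $(\rho,N)$ is

$$\big(r/j,\ r^{-\sqrt8}\big)\ \text{ in (17)},\qquad\big(r^{\sqrt2}/j,\ r^{-4}\big)\ \text{ in (18)}.$$

In either case $\rho$ has order $N^{-1/\sqrt8}/\log N$, and $N\to\infty$ as $j\to\infty$.

For part (b), observe that the PPA acts on each block separately. Hence (11) holds for infinitely many $N$ whenever $z^0_j=\hat u_j$ for all large $j$. By (19) such points exist in $\mathcal H$. They are dense, since any finite number of their blocks may be changed.

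For part (c), take $d=1$, so that Case 1 always applies. Then $\rho$ has order $2^{-j}/j$, and the iteration count in (17) has order $4^j$. Given a large $N$, use the first $j$ for which that count is at least $N$. ∎

*Remark.* Case 1 with $d=1$ gives points that converge to $\bar z$, with error at least $2^{-j}/(4j)$ and residual at most $2\cdot8^{-j}/j$. So no right side admits an error bound of order $q>1/3$. In particular, the smoothness hypotheses of [3, Theorems 19 and 20] fail at every right side.

## 5. Quadratic inequalities on the graph.

Let $T$ now be any maximal monotone operator, and let $U$ be a nonempty open subset of $\mathcal H$ contained in $\operatorname{ran}T$. A monotone operator is locally bounded at the interior points of its domain [12, Chapter 2]. We may therefore fix a ball $B=y_0+2\tau\mathbb B\subset U$, with $\tau>0$, such that $T^{-1}(B)$ is bounded. Put

$$G_B=\{(z,w)\in\operatorname{gph}T: w\in B\}.$$

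For $\Lambda,\Theta>0$, a *certificate of type* $(\Lambda,\Theta)$ is a function

$$\Psi(z,w)=-\|z\|^2+\Lambda\langle z,w\rangle+\Theta\|w\|^2+\text{(a continuous affine function)}$$

that is nonnegative on $G_B$. The first lemma converts a certificate into a bound on the error.

**Lemma 5.** *Let $y\in T(\bar z)$ with $\|y-y_0\|\le\tau$. Let $\Psi$ be a certificate of type $(\Lambda,\Theta)$, let $K\ge\max\{\Lambda,\Theta,2\}$, and put*

$$\epsilon=\sqrt{\Psi(\bar z,y)}+\|\nabla_z\Psi(\bar z,y)\|+K^{-1}\|\nabla_w\Psi(\bar z,y)\|.$$

*Then every PPA sequence for* (1) *with $\|z^0-\bar z\|\le L$ satisfies*

$$\|z^k-\bar z\|\le8\epsilon+L/K\qquad\text{for all }k\ge1+L^2/\tau^2+34K\log_2K.$$

*Proof.* Put $\rho_l=\|z^l-\bar z\|$ and $u^l=(z^{l-1}-z^l)/c_{l-1}$, so that $y+u^l\in T(z^l)$. Since $\langle z^l-\bar z,u^l\rangle\ge0$ and $c_{l-1}\ge1$,

$$\rho_{l-1}^2-\rho_l^2\ge c_{l-1}\big(\langle z^l-\bar z,u^l\rangle+\|u^l\|^2\big).\tag{20}$$

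Monotonicity at $z^l$ and $z^{l+1}$ gives $\|u^{l+1}\|\le\|u^l\|$. Hence (20) implies $\|u^l\|^2\le L^2/l$. For $l\ge L^2/\tau^2$, the pair $(z^l,y+u^l)$ therefore lies in $G_B$.

Write $g=\nabla_w\Psi(\bar z,y)$, so that $\|g\|\le K\epsilon$. Expanding $\Psi$ at $(\bar z,y)$, we obtain for these $l$

$$\rho_l^2\le\epsilon^2+\epsilon\rho_l+\langle g,u^l\rangle+K\big(\langle z^l-\bar z,u^l\rangle+\|u^l\|^2\big).$$

Let $k\ge L^2/\tau^2$ and $n=\lceil16K\rceil$. Average this inequality over $k<l\le k+n$ with weights $c_{l-1}$, whose sum is at least $16K$. The sequence $\rho_l$ is nonincreasing, and $\sum c_{l-1}u^l=z^k-z^{k+n}$. By (20),

$$\rho_{k+n}^2\le\epsilon^2+\epsilon\rho_k+\tfrac1{16}\big(2\epsilon\rho_k+\rho_k^2\big).$$

If $\rho_k\ge8\epsilon$, this bound is at most $\rho_k^2/4$. Thus $\rho_{k+n}\le\max\{8\epsilon,\rho_k/2\}$ in all cases. Applying this estimate $\lceil\log_2K\rceil$ times proves the lemma. ∎

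We say that a certificate has *center* $(b,a)$ and *radius* $R>0$ if it has the form

$$Q(z,w)=R^2-\|z-b\|^2+\Lambda\langle z-b,w-a\rangle+\Theta\|w-a\|^2.\tag{21}$$

Such certificates exist for every type. Indeed, take $a=y_0$, $b\in T^{-1}(y_0)$, and a fixed $R$ larger than the diameter of $T^{-1}(B)$. We call these the *initial certificates*. The next lemma reduces the radius.

**Lemma 6.** *Let $Q$ be a certificate of the form* (21) *with $a\in B$. Suppose that $\Lambda_+\ge100\Lambda$ and $4\Theta\le\Theta_+\le\Lambda^2$. Then there are $(z',w')\in G_B$ and a real number $\sigma\le2R^2$ such that*

$$Q_+:=2Q+\|z-b\|^2+(\Lambda_+-2\Lambda)\langle z-z',w-w'\rangle+(\Theta_+-2\Theta)\|w-a\|^2-\sigma\tag{22}$$

*is a certificate of type $(\Lambda_+,\Theta_+)$ with radius $R_+=5R\sqrt{\Lambda/\Lambda_+}\le R/2$. Its center $(b_+,a_+)$ and the pair $(z',w')$ satisfy*

$$\|b_+-b\|,\ \|z'-b\|\le2R,\qquad\|a_+-a\|,\ \|w'-a\|\le3R/\sqrt{\Theta_+}.\tag{23}$$

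*Proof.* By translation we may assume that $a=b=0$. Put

$$\Phi=2Q+\|z\|^2+(\Theta_+-2\Theta)\|w\|^2=2R^2-\|z\|^2+2\Lambda\langle z,w\rangle+\Theta_+\|w\|^2 .$$

On $G_B$ we have $\Phi\ge\|z\|^2+\frac12\Theta_+\|w\|^2$. Since $a\in B$, some point of $G_B$ has $w=0$, and there $\Phi\le2R^2$. With $\delta=\Lambda R^2/\Lambda_+$, choose $(z',w')\in G_B$ such that

$$\Phi(z',w')\le\min\Big\{2R^2,\ \inf_{G_B}\Phi+\delta\Big\}.$$

Then

$$\|z'\|^2\le2R^2,\qquad\Theta_+\|w'\|^2\le4R^2,\qquad\Lambda|\langle z',w'\rangle|\le3R^2.\tag{24}$$

The third bound follows from the first two and from $0\le\Phi(z',w')\le2R^2$.

Write $\zeta=z-z'$ and $\omega=w-w'$. By monotonicity and the choice of $(z',w')$, the function

$$\begin{aligned}\tilde Q&:=\Phi-\Phi(z',w')+\delta+(\Lambda_+-2\Lambda)\langle\zeta,\omega\rangle\\&=\delta-\langle v,\zeta\rangle+\langle g,\omega\rangle-\|\zeta\|^2+\Lambda_+\langle\zeta,\omega\rangle+\Theta_+\|\omega\|^2\end{aligned}$$

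is nonnegative on $G_B$. Here $v=2(z'-\Lambda w')$ and $g=2(\Lambda z'+\Theta_+w')$. From (24) and $\Theta_+\le\Lambda^2$ we obtain

$$\sqrt{\Theta_+}\,\|v\|\le7\Lambda R,\qquad\|g\|\le7\Lambda R,$$

$$\langle v,g\rangle=4\big(\Lambda\|z'\|^2+(\Theta_+-\Lambda^2)\langle z',w'\rangle-\Lambda\Theta_+\|w'\|^2\big)\le20\Lambda R^2 .$$

With $E=\Lambda_+^2+4\Theta_+$, the critical point of $\tilde Q$ is

$$\zeta^*=-\frac{\Lambda_+g+2\Theta_+v}{E},\qquad\omega^*=\frac{\Lambda_+v-2g}{E}.$$

Both $\|\zeta^*\|$ and $\sqrt{\Theta_+}\|\omega^*\|$ are at most $(7\Lambda/\Lambda_++14\Lambda^2/\Lambda_+^2)R\le R/2$. So (23) holds with $b_+=z'+\zeta^*$ and $a_+=w'+\omega^*$. The critical value is

$$\delta+\frac{\Lambda_+\langle v,g\rangle+\Theta_+\|v\|^2-\|g\|^2}{E}\le\Big(1+20+\frac{49\Lambda}{\Lambda_+}\Big)\frac{\Lambda R^2}{\Lambda_+}\le R_+^2 .$$

Let $Q_+$ be $\tilde Q$ plus the nonnegative constant that raises this value to $R_+^2$. Then $Q_+$ is a certificate with the stated type, center, and radius. It satisfies (22) with $\sigma\le\Phi(z',w')\le2R^2$. ∎

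## 6. Convergence rates.

### 6.1. A fixed right side.

When Lemma 6 is iterated, $\Theta$ must grow quickly in order to keep the limiting right side near the earlier centers. But a large $\Theta$ increases the iteration count in Lemma 5. We reduce this cost by combining the coefficient $\Lambda$ of a late stage with the coefficient $\Theta$ of an earlier one.

**Theorem 7.** *Let $T$ be a maximal monotone operator on a real Hilbert space, and let $U$ be a nonempty open set contained in $\operatorname{ran}T$. Then there is a $y\in U$ for which* (1) *has a unique solution $\bar z$ and the following holds. For every $\mu<(\sqrt5-1)/4$ and $L>0$ there is a constant $C$ such that every PPA sequence with $c_k\ge1$ and $\|z^0-\bar z\|\le L$ satisfies*

$$\|z^k-\bar z\|\le Ck^{-\mu}\qquad\text{for all }k\ge1.$$

*Proof.* Let $\varphi=(1+\sqrt5)/2$, and put $\Lambda_j=2^{j^2}$ and $\Theta_j=\Lambda_j^\varphi$. Let $R$ be the radius of the initial certificates. Since $\varphi<2$, we can choose $j_0$ so large that $6R/\sqrt{\Theta_{j_0}}\le\tau$ and

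$$\Lambda_{j+1}\ge100\Lambda_j,\qquad4\Theta_j\le\Theta_{j+1}\le\Lambda_j^2\qquad(j\ge j_0).$$

Start from the initial certificate of type $(\Lambda_{j_0},\Theta_{j_0})$. Lemma 6 produces certificates $Q_j$ of type $(\Lambda_j,\Theta_j)$, with centers $(b_j,a_j)$ and radii

$$R_j=5^{j-j_0}R\sqrt{\Lambda_{j_0}/\Lambda_j}=\Lambda_j^{-1/2+o(1)}.$$

By (23) and $R_{j+1}\le R_j/2$, each $a_j$ lies within $\tau$ of $y_0$, so the induction can be continued. The centers converge to a pair $(\bar z,y)$ with $\|y-y_0\|\le\tau$ and

$$\|\bar z-b_j\|\le4R_j,\qquad\|y-a_j\|\le6R_j/\sqrt{\Theta_{j+1}}.\tag{25}$$

The graph points $(z',w')$ supplied by Lemma 6 converge to the same pair. Since $\operatorname{gph}T$ is closed, $y\in T(\bar z)$.

Denote the last two terms of (22), at the step from $l$ to $l+1$, by

$$\pi_l(w)=(\Theta_{l+1}-2\Theta_l)\|w-a_l\|^2-\sigma_l .$$

By (22) and monotonicity, $Q_{l+1}-2Q_l-\pi_l\ge0$ on $G_B$. For large $J$, put $j=\lfloor J/\sqrt\varphi\rfloor$ and

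$$\Psi=Q_J-\sum_{l=j}^{J-1}2^{J-1-l}\pi_l=2^{J-j}Q_j+\sum_{l=j}^{J-1}2^{J-1-l}(Q_{l+1}-2Q_l-\pi_l).\tag{26}$$

The second expression shows that $\Psi$ is a certificate of type $(\Lambda_J,2^{J-j}\Theta_j)$. Since $\Theta_j\le\Lambda_J$, Lemma 5 applies with $K=2^J\Lambda_J$.

We estimate $\epsilon$ from the first expression in (26). Put $S_J=\Lambda_JR_J/\sqrt{\Theta_J}$, and note that $S_J\ge R_J$. By (25),

$$Q_J(\bar z,y)\le61S_J^2,\qquad\|\nabla_zQ_J(\bar z,y)\|\le14S_J,\qquad\|\nabla_wQ_J(\bar z,y)\|\le16\Lambda_JR_J.$$

The functions $\pi_l$ do not depend on $z$. For $j\le l<J$ they satisfy

$$-\pi_l(y)\le2R_j^2,\qquad\|\nabla\pi_l(y)\|\le12\sqrt{\Theta_{l+1}}\,R_l\le12\Lambda_JR_j.$$

It follows that $\epsilon\le C(S_J+2^JR_j)$.

As $J\to\infty$, we have $2^J=\Lambda_J^{o(1)}$ and

$$S_J=\Lambda_J^{-(\varphi-1)/2+o(1)},\qquad R_j=\Lambda_J^{-1/(2\varphi)+o(1)}.$$

By the choice of $\varphi$,

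$$\frac{\varphi-1}2=\frac1{2\varphi}=\frac{\sqrt5-1}4 .$$

Lemma 5 therefore gives

$$\|z^k-\bar z\|\le\Lambda_J^{-(\sqrt5-1)/4+o(1)}\qquad\text{for all }k\ge k_J,$$

where $k_J=\Lambda_J^{1+o(1)}$. These estimates are uniform over the sequences in the statement. Since $\Lambda_{J+1}=\Lambda_J^{1+o(1)}$, the rate follows by choosing $J$ with $k_J\le k<k_{J+1}$.

Finally, every solution of (1) generates a constant PPA sequence, and hence equals $\bar z$. ∎

Theorems 4(b) and 7 together prove (2).

### 6.2. A right side chosen for the iteration count.

If only one iteration count matters, a single application of Lemma 6 suffices, and $\Theta$ can stay bounded.

**Theorem 8.** *Let $T$ and $U$ be as in Theorem* 7, *and let $L>0$. There is a constant $C$ such that, for every sufficiently large $N$, some $y_N\in U$ has the following property. If $\bar z\in T^{-1}(y_N)$, then every PPA sequence for $y_N$ with $c_k\ge1$ and $\|z^0-\bar z\|\le L$ satisfies*

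$$\|z^N-\bar z\|\le C\sqrt{\frac{\log N}{N}}.$$

*Proof.* Fix $\Theta\ge4$ with $3R/\sqrt{4\Theta}\le\tau$, and let $Q$ be the initial certificate of type $(\Theta,\Theta)$. For large $N$, apply Lemma 6 with

$$\Theta_+=4\Theta,\qquad\Lambda_+=K:=\frac N{68\log_2N}.$$

Put $y_N=a_+$, so that $\|y_N-y_0\|\le\tau$. If $\bar z\in T^{-1}(y_N)$, then $Q_+(\bar z,y_N)\ge0$, and so $\|\bar z-b_+\|\le R_+$. Lemma 5 therefore applies to $Q_+$ with $\epsilon\le4R_+=20R\sqrt{\Theta/K}$. For large $N$, its conclusion holds at $k=N$. ∎

*Remark.* By Theorem 4(c), the exponent $1/2$ in Theorem 8 cannot be improved for bounded parameters, even when variable metrics satisfying (H2) are allowed.

## 7. Concluding remarks.

For general maximal monotone operators on a Hilbert space, a small change of a right side in the interior of the range always secures a polynomial rate for the PPA. With bounded parameters it need not secure more than a polynomial rate, even for a nonexpansive homeomorphism. This separates general operators from surjective subdifferentials and from the finite dimensional case, where a small change secures a linear rate. The metrics allowed by (H2) do not improve the worst case in our example. By Lemma 2, their corrections are too small to leave a slow sequence in time.

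We have found the exact exponent only when the right side may depend on the iteration count. For a fixed right side, the gap in (2) remains open. The lower bound also uses bounded parameters, exact resolvents, and (H2). It does not cover restarted or averaged methods whose steps violate that hypothesis.
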